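# On the amount of follow-up needed for nonparametric likelihood inference from a stationary cross-sectional sample

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonparametric maximum likelihood estimator (NPMLE) of a survival function $S_0$ from a cross-sectional sample of size $n$ under stationary incidence. Without follow-up, this estimator is inconsistent. We allow a follow-up time $C$ that is independent of the subject's history and has an arbitrary law depending on $n$. For every continuous $S_0$ with finite mean, the NPMLE is consistent if and only if $nC\to\infty$ in probability. If also $1-S_0(t)=O(t)$, we give a necessary and sufficient condition for it to be asymptotically normal with an asymptotically quadratic log-likelihood ratio, at any point where $0<S_0<1$. It is then efficient, and confidence intervals require no tuning parameter. When all subjects are followed for the same time $\delta\to0$, we obtain the limit law for every order of $\delta$, under local conditions on the density. Consistency begins beyond $\delta\asymp n^{-1}$, and normality begins beyond $\delta\asymp n^{-2/3}$.

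**MSC2020 subject classifications:** Primary 62N02, 62G20.

**Keywords and phrases:** Current duration data, Grenander estimator, length-biased sampling, likelihood ratio, prevalent cohort.

## 1. Introduction

A cross-sectional survey records how long each subject found in a given state has already been in it; time to pregnancy is a standard example [8]. The object of interest is the survival function $S_0$ of the total duration $Y$. If incidence is stationary and $\mu=\mathbb EY<\infty$, the elapsed time has the decreasing density $f_0=S_0/\mu$, so that
$$S_0(x)=f_0(x)/f_0(0).$$

When there is no follow-up, the NPMLE of $f_0$ is the Grenander estimator. It is inconsistent at zero [16, 4], and this spoils the whole estimated survival curve. Chan, Ling and Yam [5] obtained the limit distributions that result when $f_0(0)$ is estimated by penalization, binning, evaluation near zero or smoothing. Each method needs a tuning parameter whose best order depends on the unknown flatness of $S_0$ at zero.

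When subjects are followed after recruitment, the NPMLE is that of Vardi [14]. Vardi and Zhang [15] proved a Gaussian limit for the length-biased distribution function when a nonvanishing fraction is followed to failure. Asgharian, M'Lan and Wolfson [2] and Asgharian and Wolfson [3] treated random follow-up. The theorems of [3] concern a fixed follow-up law and bounded support, and their condition on censoring requires more than half of the subjects to be followed. The strong approximation in [1] avoids the origin by forbidding mass near it. Likelihood ratio intervals for a fixed design appear in [9].

These results do not say how much follow-up removes the inconsistency, or how much restores standard likelihood inference. We answer both questions for continuous $S_0$ and an independent follow-up time $C$ whose law may change arbitrarily with $n$.

1. The NPMLE is consistent if and only if $nC\to\infty$ in probability (Theorem 2.2). A brief follow-up of everyone suffices, whereas complete follow-up of 90% of the sample and none of the rest does not.
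2. For a conditional survival probability bounded away from 0 and 1, one condition gives normality, efficiency and Wilks' theorem. The expected number at risk at the conditioning age, multiplied by the efficient standard error, should diverge (Theorem 3.3). No density is assumed.
3. If $1-S_0(t)=O(t)$, a version of this condition is necessary and sufficient for regular likelihood inference on $S_0(x_0)$ itself (Theorem 3.4).
4. For $C=\delta\to0$, under local conditions on the density, we find all the limit laws (Theorem 3.6). They are a random multiple of $S_0(x_0)$, an exponential law, a law built from Brownian motion and Poisson points, and a normal law with explicit variance.

The proofs in [15, 3] invert an operator, with bounds that degenerate as follow-up vanishes. We instead read the likelihood equations as an order-preserving dynamical system in age. An error at one age grows when the equations are solved forwards or backwards, until it violates a boundary condition. The comparison principle is a discrete form of the classical one for cooperative systems [11], and the linearized equations are those of a string in the sense of [7]. Our Lagrange multiplier treatment of the likelihood ratio is in the spirit of [6]. A transition between cube-root and Gaussian limits, caused by a different mechanism, was found in [12].

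Section 2 defines the estimator and settles its consistency. Section 3 gives the asymptotic distributions, and Section 4 discusses limitations. All proofs are in the appendices.

## 2. The NPMLE and its consistency

### 2.1. Nonparametric maximum likelihood estimation

Throughout, $S_0$ is continuous, $S_0(0)=1$ and $\mu<\infty$. Put $\nu_0=-df_0$ and $\tau=\inf\{t:S_0(t)=0\}\le\infty$. A sampled subject has total duration $Y^*$ with law $y\,\nu_0(dy)$. Given $Y^*$, the elapsed time $X$ is uniform on $(0,Y^*)$. The follow-up time $C\in[0,\infty]$ is independent of $(X,Y^*)$, and its dependence on $n$ is suppressed. We observe $n$ independent copies of $X$ and
$$T=\min(Y^*,X+C),\qquad \Delta=1\{Y^*\le X+C\}.$$

Let $N_j(t)=n^{-1}\#\{i:T_i\le t,\ \Delta_i=j\}$, and put
$$w(t)=\mathbb E\min(C,t),\qquad \kappa(t)=t-w(t).$$
Both functions are nondecreasing, $w$ is concave and $\kappa$ is convex. Integrating out $X$ and $C$ gives
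$$\mathbb E\,dN_0=f_0\,d\kappa,\qquad \mathbb E\,dN_1=w\,d\nu_0. \tag{2.1}$$
In particular, there are almost surely no ties. As in [14], we maximize
$$L_n(S)=\prod_{i=1}^n\frac{\{S(T_i-)-S(T_i)\}^{\Delta_i}\,S(T_i-)^{1-\Delta_i}}{\int_0^\infty S(y)\,dy}$$
over the class $\mathcal S_n$ of survival functions of laws supported on $\{T_1,\dots,T_n\}$.

**Lemma 2.1.** *There is a unique maximizer $\hat S_n$. Put $\hat f(t)=\hat S_n(t-)/\int_0^\infty\hat S_n$, $\hat\nu=-d\hat f$ and $D(t)=t-\int_{(0,t]}dN_0/\hat f$. Then*
$$D\ge0,\qquad D\,d\hat\nu=dN_1. \tag{2.2}$$

These are Vardi's likelihood conditions. When $C=0$, $\hat f$ is the Grenander estimator. In that case $\hat fD$ is the Kiefer–Wolfowitz gap between the empirical distribution function and its least concave majorant, which is studied in [5].

### 2.2. Consistency

Let $Q_n=\sup_{s>0}N_0(s)/s$ and $\xi_n=1/\max(1,\mu Q_n)$.

**Theorem 2.2.** *Fix $S_0$, and let the laws of $C$ be arbitrary.*

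*(i) For every $x_1>0$, $\sup_{x\ge x_1}|\hat S_n(x)-\xi_nS_0(x)|\to0$ in probability.*

*(ii) If $nC/\mu\to C^*$ in distribution on $[0,\infty]$, then $\xi_n\xrightarrow{d}\min(1,\inf_j\Gamma_j/j)$. Here $\Gamma_1<\Gamma_2<\cdots$ are the points of a Poisson process with intensity $\mathbb P(C^*\le s)\,ds$, and $\inf\emptyset=\infty$.*

*(iii) If $nC\to\infty$ in probability, then $\hat S_n$ is uniformly consistent. Otherwise it is inconsistent at every $x\in(0,\tau)$.*

For example, suppose each subject is followed to failure with probability $1-p$, and not at all otherwise. In the limit, the whole curve is multiplied by a standard uniform variable with probability $p$. The case $p=1$ is the result of [16].

## 3. Asymptotic distributions

### 3.1. Preliminaries

Suppose $\mathbb P(C>0)>0$. For bounded $\psi$, define the score operator
$$\mathcal A\psi(T,\Delta)=\Delta\psi(T)+\frac{1-\Delta}{f_0(T)}\int_T^\tau\psi\,d\nu_0 .$$
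For $0<a<x_0<\tau$, the information bound for $\theta=S_0(x_0)/S_0(a)$ is
$$v(a)=\frac1{nf_0(a)^2}\sup_\psi\frac{\big(\int_{x_0}^\tau\psi\,d\nu_0-\theta\int_a^\tau\psi\,d\nu_0\big)^2}{\mathbb E(\mathcal A\psi)^2}. \tag{3.1}$$
To compute it, put $dm=d\kappa/f_0$ and $dl=d\nu_0/w$. For $\sigma=\pm$, consider on $(0,\tau)$ the equations
$$dp_\sigma=-\sigma q_\sigma\,dm,\qquad dq_\sigma=-\sigma p_\sigma\,dl,\qquad p_-(0+)=0,\quad q_+(\tau-)=0. \tag{3.2}$$

**Lemma 3.1.** *There are nonnegative solutions of (3.2) with $q_\pm>0$ and $p_+q_-+p_-q_+\equiv1$. Define*
$$G(s,t)=q_-(s\wedge t)\,q_+(s\vee t),\qquad w(t)\psi_s(t)=\begin{cases}q_-(s)p_+(t),&t>s,\\-q_+(s)p_-(t),&t\le s,\end{cases}$$
*and $\varphi_s=\mathcal A\psi_s$. Then*
$$G(s,t)=\int_t^\tau\psi_s\,d\nu_0,\qquad w(t)\psi_s(t)+\int_0^tG(s,\cdot)\,dm=1\{t>s\},\qquad|\psi_s|\le\frac1{w(s)}. \tag{3.3}$$
*Moreover, $\mathbb E(\varphi_s\,\mathcal A\psi)=\int_s^\tau\psi\,d\nu_0$ for bounded $\psi$, and*
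$$\begin{aligned}nf_0(a)^2v(a)&=G(x_0,x_0)-2\theta G(a,x_0)+\theta^2G(a,a)\\&\ge\min(\theta,1-\theta)^2\max\{G(a,a),G(x_0,x_0)\}.\end{aligned} \tag{3.4}$$

### 3.2. An inequality for the gap

The population version of $D$ is $w$. The following bound takes the place of a Kiefer–Wolfowitz theorem in our arguments.

**Proposition 3.2.** *For every $n$, every law of $C$, every $t\in(0,\tau)$ and all $y,z>0$,*
$$\mathbb P\big(|D(t)-w(t)|\ge2y,\ |\hat f(t)-f_0(t)|\ge2z\big)\le16e^{-nyz}.$$

### 3.3. Conditional distribution of $Y$ given $Y>a$

Put $\hat\theta_n=\hat S_n(x_0)/\hat S_n(a)$ and
$$R_{n,a}(\vartheta)=2\log\frac{L_n(\hat S_n)}{\sup\{L_n(S):S\in\mathcal S_n,\ S(x_0)=\vartheta S(a)\}}.$$
Let $\mathcal N_\epsilon$ be the set of survival functions $S$ with $|dS/dS_0-1|\le\epsilon$, and write $\theta(S)=S(x_0)/S(a)$. Let $Z$ be standard normal. Note that $nw(a)f_0(a)=n\mathbb P(X\le a<T)$ is the expected number at risk at age $a$.

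**Theorem 3.3.** *Let $S_0$, $a$, $x_0$ and the law of $C$ all depend on $n$. Suppose that $\theta$ is bounded away from $0$ and $1$, and that*
$$nw(a)f_0(a)\sqrt{v(a)}\to\infty. \tag{3.5}$$
*Then $v=v(a)\to0$, and the following hold.*

*(i) $Z_n=(\hat\theta_n-\theta)/\sqrt v\xrightarrow{d}Z$.*

*(ii) $R_{n,a}(\theta+r\sqrt v)=(Z_n-r)^2+o_p(1)$ for every $r\in\mathbb R$.*

*(iii) The NPMLE is locally asymptotically minimax. That is, for bounded, continuous, nondecreasing $\mathcal L\ge0$ and every $\epsilon_0>0$,*
$$\liminf_n\inf_{\tilde\theta}\sup_{S\in\mathcal N_{\epsilon_0}}\mathbb E_S\mathcal L\Big(\frac{|\tilde\theta-\theta(S)|}{\sqrt v}\Big)\ge\mathbb E\mathcal L(|Z|)=\lim_{\epsilon\downarrow0}\limsup_n\sup_{S\in\mathcal N_\epsilon}\mathbb E_S\mathcal L\Big(\frac{|\hat\theta_n-\theta(S)|}{\sqrt v}\Big),$$
*where the infimum is over all estimators.*

### 3.4. The survival function

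Write $R_n=R_{n,0}$ for the likelihood ratio statistic for $S(x_0)$. The next theorem is our main result.

**Theorem 3.4.** *Fix $S_0$ with $1-S_0(t)=O(t)$ as $t\downarrow0$, and fix $x_0$ with $0<S_0(x_0)<1$. For any sequence of laws of $C$, the following are equivalent.*

*(a) There are $v_n\to0$ such that $Z_n=\{\hat S_n(x_0)-S_0(x_0)\}/\sqrt{v_n}\xrightarrow{d}Z$ and*
$$R_n\big(S_0(x_0)+r\sqrt{v_n}\big)=(Z_n-r)^2+o_p(1)\quad\text{for every }r\in\mathbb R.$$

*(b) There are $a_n\in(0,x_0)$ with*
$$na_n\to\infty,\qquad n\mathbb P(T\le a_n)\to0,\qquad na_n\sqrt{v(a_n)}\to\infty.$$

*In this case $v_n\sim v(a_n)$, and Theorem 3.3(iii) holds with $\hat S_n(x_0)$ and $S(x_0)$ in place of $\hat\theta_n$ and $\theta(S)$.*

Condition (b) says that the smallest observed time is of larger order than $1/(n\sqrt{v_n})$. Under it, the set $\{\vartheta:R_n(\vartheta)\le\chi^2_{1,1-\alpha}\}$ has asymptotic coverage $1-\alpha$. Computing this set requires no bandwidth, no variance estimate and no knowledge of $a_n$.

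Let $g_0$ denote the density of $Y$ where it exists. Even for a fixed design, the rate need not be $\sqrt n$.

**Corollary 3.5.** *Fix $S_0$, a point with $0<S_0(x_0)<1$, and a law of $C$ with $\mathbb P(C\le t)=O(t)$. Suppose $g_0$ exists near zero and is right-continuous at zero, with $0<g_0(0)<\infty$. Then (a) holds with $v_n=\mu S_0(x_0)^2g_0(0)\log n/(2n)$.*

### 3.5. Short follow-up of equal length

Let $W$ be a two-sided Brownian motion and put $\mathcal Y(s)=W(s)-\gamma s^2/2$. Let $\Pi$ be an independent Poisson process of rate $\gamma\ge0$. A *lifted majorant* on $\mathbb R$ or $[0,\infty)$ is a continuous concave function $\Phi\ge\mathcal Y$ satisfying
$$(\Phi-\mathcal Y)(-\Phi'')=\Pi \tag{3.6}$$
as measures on the interior, with $\liminf(\Phi-\mathcal Y)(s)/|s|=0$ at each infinite end. On $[0,\infty)$ we also require $\Phi(0)=1$.

We prove that it exists and is almost surely unique, on $\mathbb R$ for $\gamma>0$ and on $[0,\infty)$ for $\gamma\ge0$. Let $\mathbb I(\gamma)=\Phi'(0)$ in the first case and $\mathbb B(\gamma)=\Phi'(0+)$ in the second. Set $\mathbb I(0)=0$.

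**Theorem 3.6.** *Fix $S_0$ and $x_0>0$. Suppose $g_0$ exists near $0$ and near $x_0$ and is continuous at both points, with $0\le g_0(0)<\infty$ and $g_0(x_0)>0$. Let $C=\delta=\delta_n\to0$, and write $s_0=S_0(x_0)$.*

*(i) If $n\delta\to c\in[0,\infty)$, then $\hat S_n(x_0)\xrightarrow{d}s_0\inf_j(c/\mu+\Gamma_j)/j$, where $(\Gamma_j)$ is a unit-rate Poisson process.*

*(ii) If $n\delta\to\infty$ and $n^2\delta^3\to c\in[0,\infty)$, then*
$$\frac{n\delta}\mu\{\hat S_n(x_0)-s_0\}\xrightarrow{d}\mathbb I\Big(\frac{c\,s_0g_0(x_0)}{\mu^2}\Big)-s_0\,\mathbb B\Big(\frac{c\,g_0(0)}{\mu^2}\Big),$$
*with independent terms. The variable $\mathbb B(0)$ is exponential with mean $1/2$.*

*(iii) If $n^2\delta^3\to\infty$, then all conclusions of Theorem 3.4 hold with*
$$v_n=\frac\mu n\left[\frac{\frac12\sqrt{s_0g_0(x_0)}+s_0^2\sqrt{g_0(0)}}{\sqrt\delta}+s_0^2\int_{\delta\wedge n^{-1/2}}^\delta\frac{g_0(t)}t\,dt\right].$$

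*Some deterministic centring and scaling of $\hat S_n(x_0)$ has a nondegenerate normal limit if and only if $n^{2/3}\delta\to\infty$.*

For $\delta=n^{-\alpha}$ with $0<\alpha<2/3$, about $n^{1-\alpha}/\mu$ failures are observed, and the rate is $n^{1/2-\alpha/4}$. This exceeds the rate $n^{1/3}$ of the unsmoothed estimators in [5]. For $\alpha<2/5$ it also exceeds the rate $n^{2/5}$ of the smoothed one. The order of flatness at zero need not be known.

**Remark.** The penalized estimator of [16] is a Grenander estimator computed from shifted and rescaled data. It therefore acts like a fictitious follow-up in which nobody fails, and the penalty order $n^{-2/3}$ in [5] is our critical length. Deleting the Poisson points from (3.6) gives the initial slope $\sup_{s>0}\{\mathcal Y(s)-1\}/s$, which is the limit in [16] up to scaling.

## 4. Discussion

Consistency of the NPMLE depends on whether nearly every subject is followed for a time much longer than $1/n$. A large number of observed failures does not ensure it. For $n^{-1}\ll\delta\ll n^{-2/3}$, the NPMLE is consistent but slower than the estimators of [5], which ignore the follow-up.

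Our distributional results concern one point $x_0$ at a time, and we have not studied finite-sample performance. They rely on stationarity and on independent follow-up. The restriction to $\mathcal S_n$ matters for $R_n$, because mass placed arbitrarily close to zero changes $S(x_0)$ at arbitrarily small cost in likelihood. Accordingly, coverage is not claimed uniformly over all $S_0$.

## Appendix A: Proofs for Section 2

### A.1. Proof of Lemma 2.1

Let $c(\cdot)$ be positive at the observation times. For measures $\nu$ on those times, put
$$\ell_c(\nu)=\frac1n\sum_i\big[\Delta_i\log\nu\{T_i\}+(1-\Delta_i)\log\nu[T_i,\infty)\big]-\int c\,d\nu .$$
The arguments of the logarithms are an invertible triangular transformation of the masses. Hence $\ell_c$ is strictly concave, and it has compact upper level sets. Its unique maximizer $\hat\nu$, with $\hat f(t)=\hat\nu[t,\infty)$, satisfies the Kuhn–Tucker conditions
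$$D(T_i)\ge0,\qquad D(T_i)\,\hat\nu\{T_i\}=\Delta_i/n,\qquad\text{where }D(t)=c(t)-\int_{(0,t]}dN_0/\hat f. \tag{A.1}$$
Take $c(t)=t$. The maximum of $\ell_c$ over multiples of $-dS$ is $n^{-1}\log L_n(S)-1$, attained at $-dS/\int S$. Since $D(0)=0$ and $D$ increases between observations, (2.2) follows. □

### A.2. Proof of Theorem 2.2

We use Proposition 3.2 and Lemma B.4, whose proofs do not depend on this theorem.

*Interior points.* Fix $t\in(0,\tau)$, and pass to a subsequence along which $w(t)$ converges. If the limit is positive, then $l(t,\tau)\le f_0(t)/w(t)$ is bounded. Lemma B.4(i), with $\lambda=0$ and $\eta=1$, gives $\hat f(t)\to f_0(t)$ in probability.

If the limit is zero, then $w\to0$ everywhere by concavity, so $N_0(s)\to\int_0^sf_0$ in probability. By Proposition 3.2 with $y=n^{-1/2}$, on the event $|\hat f(t)-f_0(t)|\ge2\epsilon$ we have $D(t)=o(1)$, except with vanishing probability. From $D(t\pm h)\ge0$ and monotonicity of $\hat f$,
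$$\frac{N_0(t,t+h]}{h+D(t)}\le\hat f(t)\le\frac{N_0(t-h,t]}{h-D(t)}.$$
Taking $h$ small and fixed again gives consistency. By monotonicity, $\hat f\to f_0$ uniformly on $[x_1,\infty)$.

*The origin.* Since $D\ge0$, we have $\hat f(0)\ge Q_n$. On the initial interval where $\hat f>\max\{\hat f(t),Q_n/(1-\epsilon)\}$, we have $D(s)\ge\epsilon s$. Thus (2.2) gives
$$\max\{\hat f(t),Q_n\}\le\hat f(0)\le\max\Big\{\hat f(t),\frac{Q_n}{1-\epsilon}\Big\}+\frac1\epsilon\int_0^t\frac{dN_1(s)}s. \tag{A.2}$$
The last integral has mean at most $\nu_0(0,t]$.

Because $X_i\le T_i$ and $f_0\le1/\mu$, we have $N_0(s)\le\mathbb G_n(s/\mu)$ for a uniform empirical distribution function $\mathbb G_n$. Doob's inequalities for the reverse martingale $\mathbb G_n(u)/u$ give $Q_n=O_p(1)$ and
$$\sup_{s\ge M\mu/n}\mu N_0(s)/s\le1+O_p(M^{-1/2}), \tag{A.3}$$
uniformly in $n$. Letting $t\downarrow0$ and then $\epsilon\downarrow0$ in (A.2) yields $\hat f(0)=\max\{f_0(0),Q_n\}+o_p(1)$. This proves (i).

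On $[0,M]$, the censored values of $nT_i/\mu$ have intensity $S_0(s\mu/n)\mathbb P(nC/\mu\le s)$. They therefore converge in total variation to the Poisson process in (ii). Together with (A.3), this proves (ii).

The limit in (ii) is almost surely one exactly when $C^*=\infty$ almost surely. Since laws on $[0,\infty]$ form a compact set, (iii) follows, with uniformity by monotonicity. □

## Appendix B: A comparison principle

### B.1. Tilted likelihoods

Let $b,\eta>0$ be sequences with $nb\eta=1$. For $\vartheta\in(0,1)$, put
$$\chi(t)=1\{t>x_0\}-\vartheta1\{t>a\},\qquad c_\lambda(t)=t-\lambda\chi(t).$$
In this appendix and in Section C.2, $(\hat\nu,\hat f,D)$ refer to the maximizer of $\ell_{c_\lambda}$. We assume either that $\lambda=0$, or that
$$b/w(a)\to0,\qquad G(a,a)+G(x_0,x_0)=O(n\eta^2),\qquad\lambda=O(b). \tag{B.1}$$
In the second case, $|\lambda|<a$ eventually. Then (A.1) holds, and $D\ge0$ on $[0,a]$.

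Put $\psi=\psi_{x_0}-\vartheta\psi_a$, $\varphi=\mathcal A\psi$ and $K=G(x_0,\cdot)-\vartheta G(a,\cdot)$. Define
$$d\nu_\lambda=(1+\lambda\psi)\,d\nu_0,\quad f_\lambda=f_0+\lambda K,\quad w_\lambda=(1-\lambda\psi)w,\quad d\kappa_\lambda=(1-\lambda K/f_0)\,d\kappa .$$
For $\lambda=0$ these are simply $\nu_0,f_0,w,\kappa$. By (3.3), the four relative perturbations tend to zero uniformly, $\nu_\lambda=-df_\lambda$, and $w_\lambda+\kappa_\lambda=c_\lambda$. The errors are
$$E=D-w_\lambda,\qquad U=\hat f-f_\lambda .$$

Below, $\rho$ and $\sigma$ are signs. An interval *from $t$ in direction $\sigma$* has $t$ as its left endpoint if $\sigma=+$, and as its right endpoint if $\sigma=-$. Integrals $\int_t^s$ are oriented. Those against $N_0$ include only the right endpoint, and those against $N_1$ or $\hat\nu$ include only the left endpoint.

**Lemma B.1.** *Let $I$ be an interval from $t$ in direction $\sigma$. Let $\bar D=w_\lambda+\beta$ and $\bar f=f_\lambda+\upsilon$ be positive functions on $I$, and put*
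$$J_0(s)=E(t)-\beta(s)+\int_t^s\Big(d\kappa_\lambda-\frac{dN_0}{\bar f}\Big),\qquad J_1(s)=U(t)-\upsilon(s)+\int_t^s\Big(d\nu_\lambda-\frac{dN_1}{\bar D}\Big).$$
*If $\rho J_0\ge0$ and $\rho\sigma J_1\ge0$ on $I$, then $\rho(D-\bar D)\ge\rho J_0$ and $\rho\sigma(\hat f-\bar f)\ge\rho\sigma J_1$ on $I$.*

*Proof.* By (A.1),
$$(D-\bar D)(s)=J_0(s)+\int_t^s\Big(\frac1{\bar f}-\frac1{\hat f}\Big)dN_0,\qquad(\hat f-\bar f)(s)=J_1(s)+\int_t^s\Big(\frac D{\bar D}-1\Big)d\hat\nu .$$
Both integrals are finite sums. Go through the observation times in $I$, starting from $t$. At each one, treat $\hat f$ before $D$ if $\sigma=+$, and $D$ before $\hat f$ if $\sigma=-$. Every summand then involves a value already treated, so it has the required sign. The identities extend the conclusion to all $s\in I$. □

### B.2. The exponential inequality

Proposition 3.2 is the case $\lambda=0$ of the next lemma.

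**Lemma B.2.** *We have*
$$\mathbb P(|E(t)|\ge2y,\ |U(t)|\ge2z)\le16e^{-nyz}+\epsilon_n,$$
*where $\epsilon_n=0$ if $\lambda=0$. Under (B.1), the bound holds with $\epsilon_n\to0$ provided $y=O(b)$ and $b/w(t)\to0$.*

*Proof.* First replace the sample by a Poisson process with intensities $nf_\lambda\,d\kappa_\lambda$ and $nw_\lambda\,d\nu_\lambda$. Let $k\neq0$ be a constant with $f_\lambda+k>0$ on an interval $I$ from $t$. Since $e^{1-1/x}\le x$,
$$f_\lambda\,(e^{k/(f_\lambda+k)}-1)\le k .$$
Hence $\exp[nk\int_J\{dN_0/(f_\lambda+k)-d\kappa_\lambda\}]$ is a supermartingale as the interval $J\subset I$ grows from $t$. Ville's inequality bounds the probability of the event in (B.2) below by $e^{-n|k|y}$.

The chosen intensities have density $1-\lambda^2\varphi^2$ relative to the true ones. Under (B.1), their squared Hellinger distance is at most
$$n\lambda^4\mathbb E\varphi^4\le\{2\lambda/w(a)\}^2\,n\lambda^2\mathbb E\varphi^2\to0 .$$
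The event is monotone in the sample, and a Poisson variable with mean $n$ has median $n$. For the original sample we therefore obtain
$$\mathbb P\Big(\sup_J\ \operatorname{sgn}(k)\int_J\Big\{\frac{dN_0}{f_\lambda+k}-d\kappa_\lambda\Big\}\ge y\Big)\le2e^{-n|k|y}+o(1), \tag{B.2}$$
with no $o(1)$ term if $\lambda=0$. The same holds with $(N_1,w_\lambda,\nu_\lambda)$ in place of $(N_0,f_\lambda,\kappa_\lambda)$.

Now suppose $\rho E(t)\ge2y$ and $\rho\sigma U(t)\ge2z$. Take $\beta=\rho y$ and $\upsilon=\rho\sigma z$. Both barriers are positive at $t$. Let $I\subset[0,\tau)$ be the largest interval from $t$ in direction $\sigma$ on which they remain positive. By (B.2), outside an event of probability $4e^{-nyz}+o(1)$, both $\rho J_0$ and $\rho\sigma J_1$ have positive infimum on $I$. Lemma B.1 then gives a contradiction in each case.

- If $\sigma=+$ and $\rho=+$, then $\hat f>0$ beyond the last observation.
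- If $\sigma=+$ and $\rho=-$, then $\bar f$ vanishes at the end of $I$, so $\hat f<0$ nearby.
- If $\sigma=-$ and $\rho=+$, then $D(0)>0$.
- If $\sigma=-$ and $\rho=-$, then $\bar D$ vanishes at the end of $I$, so $D<0$ nearby. Under (B.1), this end lies in $(0,a)$, where $w_\lambda$ is continuous and $D\ge0$.

Summing over the four cases completes the proof. □

### B.3. Local expansions

Put $\tilde m=(\eta/b)m$, $\tilde l=(b/\eta)l$ and
$$dA=b^{-1}(dN_0/f_0-d\kappa),\qquad dB=\eta^{-1}(dN_1/w-d\nu_0).$$
For deterministic $h_0,h_1$, (2.1) gives
$$\mathbb E\Big(\int h_0\,dA+\int h_1\,dB\Big)^2\le\int h_0^2\,d\tilde m+\int h_1^2\,d\tilde l. \tag{B.3}$$
Call a sequence of random functions *tame* if, for each $\epsilon>0$, there is an $M$ with the following property. For large $n$, with probability at least $1-\epsilon$, the function is uniformly within $\epsilon$ of one whose supremum norm and total variation are at most $M$.

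**Lemma B.3.** *Let $V$ be tame on deterministic intervals $I=I_n$.*

*(i) Suppose $\tilde m(I)=O(1)$ and $\sup_I\eta/f_0\to0$. Then $A$, started at a point of $I$, is tame and has supremum norm $O_p(\tilde m(I)^{1/2})$. Uniformly over intervals $J\subset I$,*
$$\frac1b\int_J\Big(d\kappa_\lambda-\frac{dN_0}{f_\lambda+\eta V}\Big)=\int_J(V\,d\tilde m-dA)+o_p(1).$$

*(ii) Suppose $\tilde l(I)=O(1)$ and $\sup_Ib/w\to0$. Then the same statements hold for $B$ and $\tilde l$, with*
$$\frac1\eta\int_J\Big(d\nu_\lambda-\frac{dN_1}{w_\lambda+bV}\Big)=\int_J(V\,d\tilde l-dB)+o_p(1).$$

*Proof.* For $h_i=h(T_i,\Delta_i)$ and $j=2,4$, symmetrization and Lévy's inequality give
$$\mathbb E\sup_t\Big|\sum_i\big(h_i1\{T_i\le t\}-\mathbb E h_i1\{T_i\le t\}\big)\Big|^j\lesssim\mathbb E\Big(\sum_ih_i^2\Big)^{j/2}. \tag{B.4}$$
For (i), take $h_i=(1-\Delta_i)1_I(T_i)\,\eta/f_0(T_i)$, which is uniformly $o(1)$. The case $j=2$ bounds $A$. Split $I$ into $k$ pieces of equal $\tilde m$-mass. The oscillation of $A$ on each piece has fourth moment $O(k^{-2})+o(1)$, so $A$ is tame.

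Put $d\tilde m_n=(\eta/b)\,dN_0/f_0^2$. Applying (B.4) to $h_i^2$ gives $\sup_J|\tilde m_n(J)-\tilde m(J)|=o_p(1)$. Integration by parts then gives $\int_JV_1\,d(\tilde m_n-\tilde m)=o_p(1)$, uniformly in $J$, for every tame $V_1$.

The function $V_1=V+\lambda K/\eta$ is tame, because $G(s,\cdot)$ has variation at most $2G(s,s)$. The left side in (i) equals
$$\int_J\Big(\frac{V_1\,d\tilde m_n}{1+\eta V_1/f_0}-\frac{\lambda K}\eta\,d\tilde m-dA\Big),$$
which proves (i). Part (ii) is the same with $h_i=\Delta_i1_I(T_i)\,b/w(T_i)$ and $V_1=V-\lambda w\psi/b$. Here $w\psi$ has variation at most $4$. □

**Lemma B.4.** *Let $t=t_n$ satisfy $b/w(t)\to0$.*

*(i) If $\tilde l(t,\tau)\to0$, then $U(t)=o_p(\eta)$.*

*(ii) If $\tilde m(0,t]\to0$ and $\eta/f_0(t)\to0$, then $E(t)=o_p(b)$.*

*Proof.* (i) Suppose $\rho U(t)\ge2\epsilon\eta$. By Lemma B.2, we may assume $|E(t)|<2Mb$, at a cost of $16e^{-M\epsilon}+o(1)$ in probability. Take $\sigma=+$, $\upsilon=\rho\epsilon\eta$ and $\beta=-3\rho Mb$. By (B.2), $\rho J_0>0$ except with probability $2e^{-M\epsilon}+o(1)$. By Lemma B.3(ii), $\rho J_1\ge\epsilon\eta+o_p(\eta)$ uniformly. Lemma B.1 gives one of the first two contradictions in the proof of Lemma B.2. Now let $M\to\infty$.

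(ii) Suppose $\rho E(t)\ge2\epsilon b$. As before, we may assume $|U(t)|<2M\eta$. Take $\sigma=-$, $\beta=\rho\epsilon b$ and $\upsilon=3\rho M\eta$. Then (B.2) for $N_1$ gives $-\rho J_1>0$ with the same exceptional probability, and Lemma B.3(i) gives $\rho J_0\ge\epsilon b+o_p(b)$. We reach one of the last two contradictions. □

## Appendix C: Proofs for Section 3

### C.1. Proof of Lemma 3.1

Since $s/w(s)$ is nondecreasing, $\int_0^tm(0,s]\,l(ds)<\infty$ for $t<\tau$. Picard iteration gives a nonnegative solution $(p_-,q_-)$ starting from $(0,1)$.

For $\sigma=+$, solve backwards from $(1,0)$ at points $t_k\uparrow\tau$, and normalize $p$ to equal one at a fixed point. These solutions are monotone and satisfy $q(t)=\int_t^{t_k}p\,dl$, where $l(t,\tau)\le f_0(t)/w(t)$. A subsequence therefore converges to a solution with $q_+(t)=\int_t^\tau p_+\,dl$. A zero of $p_+$ would also be a zero of $q_+$, which uniqueness for linear equations excludes. Thus $p_+,q_+>0$. By (3.2), $p_+q_-+p_-q_+$ is a positive constant, and we normalize it to one.

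The two identities in (3.3) follow by integrating (3.2). For $t>s$, we have $0\le w(t)\psi_s(t)\le1$ and $w(t)\ge w(s)$. The function $p_-$ is convex, because $q_-\kappa'/f_0$ is nondecreasing. Hence $p_-/w$ is nondecreasing, which gives the bound on $\psi_s(t)$ for $t\le s$.

Fubini's theorem and (3.3) give
$$\mathbb E(\varphi_s\mathcal A\psi)=\int\psi(t)\Big\{w(t)\psi_s(t)+\int_0^tG(s,\cdot)\,dm\Big\}\nu_0(dt)=\int_s^\tau\psi\,d\nu_0 .$$
In particular, $\mathbb E\varphi_s=f_0(s)$ and $\mathbb E\varphi_s\varphi_t=G(s,t)$. By the Cauchy–Schwarz inequality, the supremum in (3.1) is attained at $\psi_{x_0}-\theta\psi_a$. With $g=G(a,x_0)$, its value is
$$\{G(x_0,x_0)-g\}+\theta^2\{G(a,a)-g\}+(1-\theta)^2g .$$
All three terms are nonnegative, and (3.4) follows. □

### C.2. A linear representation

**Proposition C.1.** *Assume (B.1) and $\eta/f_0(x_0)\to0$. Then, for $t_0\in\{a,x_0\}$,*
$$U(t_0)=\frac1n\sum_i\{\varphi_{t_0}(T_i,\Delta_i)-f_0(t_0)\}+o_p(\eta).$$

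*Proof.* We may pass to subsequences freely. Choose $M_n\to\infty$ with $M_nb/w(a)\to0$ and $M_n\eta/f_0(x_0)\to0$. Choose $t_-<a$ and $t_+>x_0$ with $w(t_-)=M_nb$ and $f_0(t_+)=M_n\eta$. On $[t_-,t_+]$, both $b/w$ and $\eta/f_0$ tend to zero uniformly.

Let $(\tilde p_\sigma,\tilde q_\sigma)$ be the multiple of $(p_\sigma/b,q_\sigma/\eta)$ whose coordinates sum to one at $t_0$. It solves (3.2) with $\tilde m,\tilde l$ in place of $m,l$. For $z\in\mathbb R^2$, put
$$\Xi_\sigma(z)=\tilde q_\sigma(t_0)z_1+\sigma\tilde p_\sigma(t_0)z_2-\zeta_\sigma(t_0),\qquad\zeta_\sigma(t)=\int_t^{\tau_\sigma}(\tilde q_\sigma\,dA+\sigma\tilde p_\sigma\,dB),$$
where $\tau_+=\tau$ and $\tau_-=0$. By (B.3) and (3.2),
$$\mathbb E\zeta_\sigma(t)^2\le\tilde p_\sigma(t)\tilde q_\sigma(t). \tag{C.1}$$

We claim that, for every random $z=O_p(1)$, all signs $\rho,\sigma$ and every $\epsilon>0$,
$$\mathbb P\Big(\rho\Big\{\frac{E(t_0)}b-z_1\Big\}\ge0,\ \ \rho\sigma\Big\{\frac{U(t_0)}\eta-z_2\Big\}\ge0,\ \ \rho\,\Xi_\sigma(z)\ge2\epsilon\Big)\to0. \tag{C.2}$$
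Call this event $\Omega_n$. Steps 1–3 prove the claim, and Step 4 applies it.

*Step 1: comparison with the linear system.* Put $z'=z-\epsilon(\rho,\rho\sigma)$, so that $\rho\,\Xi_\sigma(z')\ge\epsilon$ on $\Omega_n$. Let $(e,u)$ solve
$$de=u\,d\tilde m-dA,\qquad du=e\,d\tilde l-dB,\qquad(e,u)(t_0)=z'.$$
Let $I\subset[t_-,t_+]$ be a deterministic interval from $t_0$ in direction $\sigma$, ending at $t_1$, with $(\tilde m+\tilde l)(I)=O(1)$. By Gronwall's inequality and Lemma B.3, $e$ and $u$ are tame on $I$.

Apply Lemma B.1 with $\beta=be$ and $\upsilon=\eta u$. Lemma B.3 gives, uniformly on $I$,
$$J_0=E(t_0)-bz_1'+o_p(b),\qquad J_1=U(t_0)-\eta z_2'+o_p(\eta).$$
Thus on $\Omega_n$, except with vanishing probability,
$$\rho E(t_1)\ge\rho\,b\,e(t_1),\qquad\rho\sigma U(t_1)\ge\rho\sigma\,\eta\,u(t_1). \tag{C.3}$$
The product rule also gives
$$(\tilde q_\sigma e+\sigma\tilde p_\sigma u)(t_1)=\Xi_\sigma(z')+\zeta_\sigma(t_1). \tag{C.4}$$
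Along a subsequence, the $(\tilde m+\tilde l)$-mass between $t_0$ and $t_\sigma$ either diverges or stays bounded.

*Step 2: diverging mass.* Fix $L$ and choose $I$ with mass $L$. Let $(\alpha_1,\alpha_2)$ solve
$$d\alpha_1=\sigma\alpha_2\,d\tilde m,\qquad d\alpha_2=\sigma\alpha_1\,d\tilde l,\qquad\alpha_1(t_0)=\alpha_2(t_0)=1.$$
On $I$ we have $1\le\alpha_j\le e^L$ and $\tilde q_\sigma\alpha_1+\tilde p_\sigma\alpha_2=1$. Moreover,
$$H:=(\alpha_1\alpha_2)(t_1)=1+\int_I(\alpha_2^2\,d\tilde m+\alpha_1^2\,d\tilde l)\ge L .$$
Since $d(\alpha_2e-\sigma\alpha_1u)=-\alpha_2\,dA+\sigma\alpha_1\,dB$, (B.3) shows that $e/\alpha_1$ and $\sigma u/\alpha_2$ differ at $t_1$ by $O_p(L^{-1/2})$. The left side of (C.4) is a convex combination of these two numbers, and $\mathbb E\zeta_\sigma(t_1)^2\le1/H$ by (C.1). Hence both numbers equal $\Xi_\sigma(z')+O_p(L^{-1/2})$, uniformly in $n$.

By (C.3), on $\Omega_n$ we now have
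$$|E(t_1)|\ge\epsilon\alpha_1(t_1)b/2,\qquad|U(t_1)|\ge\epsilon\alpha_2(t_1)\eta/2,$$
apart from an event whose upper limiting probability vanishes as $L\to\infty$. Lemma B.2 bounds the probability of these two inequalities by $16e^{-\epsilon^2L/16}+o(1)$. Letting $L\to\infty$ proves (C.2) in this case.

*Step 3: bounded mass.* Take $t_1=t_\sigma$. If $\sigma=+$, then
$$\tilde q_+(t_+)\le\tilde l(t_+,\tau)\le M_nb/w(a)\to0,$$
and $U(t_+)=o_p(\eta)$ by Lemma B.4(i).

If $\sigma=-$, then $\kappa(t_-)\le\kappa(t_0)w(t_-)/w(t_0)$, because $\kappa/w$ is nondecreasing. Therefore
$$m(0,t_-]\le\frac{\kappa(t_-)}{f_0(t_-)}\le o(1)\,\frac{\kappa(t_0)-\kappa(t_-)}{f_0(t_-)}\le o(1)\,m(t_-,t_0].$$
It follows that $\tilde p_-(t_-)\le\tilde m(0,t_-]\to0$, and $E(t_-)=o_p(b)$ by Lemma B.4(ii).

In either case, (C.1), (C.3) and (C.4) give $\rho\,\Xi_\sigma(z')\le o_p(1)$ on $\Omega_n$. This completes the proof of (C.2).

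*Step 4: combining the directions.* All coefficients are now evaluated at $t_0$. Assume $\tilde p_\sigma\to\pi_\sigma$, and put $d=\tilde p_+\tilde q_-+\tilde p_-\tilde q_+$. The ratio $\tilde q_+\tilde q_-/d=G(t_0,t_0)/(n\eta^2)$ is bounded. Hence $\pi:=\pi_{\sigma_0}>0$ for some sign $\sigma_0$.

The solution $z^*$ of $\Xi_+=\Xi_-=0$ has second coordinate
$$z_2^*=\frac{\tilde q_-\zeta_+-\tilde q_+\zeta_-}d=\frac1{n\eta}\sum_i\{\varphi_{t_0}(T_i,\Delta_i)-f_0(t_0)\}.$$
If $d$ has a positive limit, then $z^*=O_p(1)$. Otherwise $\pi_+=\pi_-=1$. Then $\zeta_\pm$ and $z_2^*$ are $o_p(1)$, and we replace $z_1^*$ by zero. In both cases, $z^*=O_p(1)$ and $\Xi_\pm(z^*)=o_p(1)$.

Take $z=z^*+\epsilon(-\sigma_0\pi/2,1)$. Then $\sigma\Xi_\sigma(z)\ge\epsilon\pi/2+o_p(1)$ for both signs $\sigma$. Apply (C.2) with $\rho=\sigma$, splitting according to the sign of $E(t_0)/b-z_1$. This gives $\mathbb P(U(t_0)/\eta\ge z_2^*+\epsilon)\to0$. The choice $z=z^*-\epsilon(-\sigma_0\pi/2,1)$, with $\rho=-\sigma$, gives the lower bound. □

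### C.3. Proof of Theorem 3.3

Take $\eta=f_0(a)\sqrt v$. Condition (3.5) says that $b/w(a)\to0$, and (3.4) gives the second condition in (B.1). By (3.3) and (3.4),
$$n\eta^2\le2f_0(a)/w(a). \tag{C.5}$$
Hence $\sqrt v\le2b/w(a)\to0$, and Proposition C.1 applies.

(i) Put $\varphi=\varphi_{x_0}-\theta\varphi_a$. With $\lambda=0$, the proposition gives $Z_n=b\sum_i\varphi(T_i,\Delta_i)+o_p(1)$. The summands $b\varphi(T_i,\Delta_i)$ are centred, have total variance one, and are bounded by $2b/w(a)$. Lindeberg's theorem applies.

(ii) Take $\vartheta=\theta+r\sqrt v$. On $(-a,a)$, the convex function $\Lambda(\lambda)=\max\ell_{c_\lambda}$ has the continuous derivative $\Psi(\lambda)=\int\chi\,d\hat\nu$, where $\hat\nu$ is its unique maximizer. Proposition C.1 and (3.4) give
$$\Psi(sb)/\eta=Z_n-r+s+o_p(1)$$
for every $s$. By monotonicity, this holds uniformly on compact sets. Thus, with probability tending to one, $\Psi$ has a zero $\hat sb$ with $\hat s=r-Z_n+o_p(1)$. The corresponding measure maximizes $\ell_{c_0}$ on the cone $\int\chi\,d\nu=0$. By Section A.1,
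$$R_{n,a}(\vartheta)=2n\{\Lambda(0)-\Lambda(\hat sb)\}=-2\int_0^{\hat s}\frac{\Psi(sb)}\eta\,ds=(Z_n-r)^2+o_p(1).$$

(iii) Let $dS_r$ be proportional to $\{1+rb(\psi_{x_0}-\theta\psi_a)\}\,dS_0$. For fixed $r$, $S_r$ eventually belongs to $\mathcal N_{\epsilon_0}$. The likelihood ratio of one observation, including $X$, is $1+rb\varphi$. This family is locally asymptotically normal with unit information, and $\theta(S_r)=\theta+\{r+o(1)\}\sqrt v$. The local asymptotic minimax theorem [13, Section 3.11] bounds the limiting risk below by the Gaussian risk $\mathbb E\mathcal L(|Z|)$.

For the equality, it suffices to prove (i) along any sequence $S_n\in\mathcal N_{\epsilon_n}$ with $\epsilon_n\to0$. Parametrize (3.1) by the signed measure $\psi\,d\nu_0$. Replacing $S_0$ by $S_n$ multiplies the denominator by $1+o(1)$, uniformly. It changes $\theta$ by $o(1)$, which is negligible by (3.4). So $v$ changes by a factor $1+o(1)$, and (i) applies to $S_n$. □

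### C.4. Proofs for Section 3.4

*Proof of Theorem 3.4.* Suppose first that $a=a_n$ satisfies $na\to\infty$ and $n\mathbb P(T\le a)\to0$. Let $F=1-S_0$, and choose $M$ with $F(t)\le Mt$ for all $t$. Since $T\le Y^*$,
$$\tfrac12F(a)^2=\int_0^aF\,dF\le M\mu\,\mathbb P(Y^*\le a)=o(1/n).$$
Also $f_0(a)\kappa(a)\le\mathbb P(T\le a)$, so $w(a)\sim a$. Taking $\psi=1\{t>x_0\}$ in (3.1) gives $nv(a)\ge\theta^2(1-\theta)^2$. It follows that
$$\theta(S)-S(x_0)=o\big(\sqrt{v(a)}\big)\quad\text{uniformly on }\mathcal N_\epsilon .$$
With probability tending to one, the smallest observation $T_{(1)}$ exceeds $a$. On that event, $\hat\theta_n=\hat S_n(x_0)$ and $R_{n,a}=R_n$.

Under (b), condition (3.5) therefore holds. Theorem 3.3 gives (a) with $v_n=v(a_n)$, together with the minimax statement.

Conversely, assume (a). Let $0<\vartheta<\hat S_n(x_0)$ and $T_{(1)}\le x_0$. Adding the mass $\hat f(0)\{\hat S_n(x_0)-\vartheta\}/\vartheta$ to $\hat\nu$ at $T_{(1)}$ meets the constraint and lowers none of the logarithms in $\ell_{c_0}$. Hence
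$$R_n(\vartheta)\le2nT_{(1)}\hat f(0)\{\hat S_n(x_0)-\vartheta\}/\vartheta .$$
Here $\hat f(0)\le1/\{x_0\hat S_n(x_0)\}$. Take $\vartheta=S_0(x_0)-r\sqrt{v_n}$. On the event $Z_n>-r/2$, we obtain
$$r/2+o_p(1)\le M'nT_{(1)}\sqrt{v_n},$$
where $M'$ does not depend on $r$. Since $r$ is arbitrary, $nT_{(1)}\sqrt{v_n}\to\infty$ in probability. We can thus choose $a_n$ with $n\mathbb P(T\le a_n)\to0$ and $na_n\sqrt{v_n}\to\infty$. In particular, $na_n\to\infty$.

Suppose $v(a_n)=o(v_n)$ along a subsequence. Proposition C.1, with $\lambda=0$ and $\eta=f_0(a_n)\sqrt{v_n}$, together with (3.4), gives $\hat S_n(x_0)=\theta+o_p(\sqrt{v_n})$. This contradicts the nondegenerate limit of $Z_n$. So (b) holds, and $v_n\sim v(a_n)$ by convergence of types. □

*Proof of Corollary 3.5.* Take $a=n^{-1/2}(\log n)^{-1/4}$. Then $n\mathbb P(T\le a)=O(na^2)\to0$ and $l(a,\tau)\sim g_0(0)\log n/(2\mu)$. Lemma 3.1 gives $G(a,a)\le l(a,\tau)$. The Cauchy–Schwarz inequality with $\psi=1\{t>a\}/w$ gives
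$$l(a,\tau)^2\le G(a,a)\Big\{l(a,\tau)+\int_0^\tau l(t,\tau)^2\,m(dt)\Big\}.$$
The integral is finite, since $l(t,\tau)=O(|\log t|)$ near zero and $l(t,\tau)\le f_0(t)/w(t)$. Thus $G(a,a)\sim l(a,\tau)$, while the other terms in (3.4) are bounded. Condition (b) and the formula follow. □

### C.5. Proof of Theorem 3.6

Part (i) is contained in Theorem 2.2.

*Proof of (iii).* Take $a=\min(\delta,n^{-1/2}\delta^{1/8})$. For $t_0\in\{\delta,x_0\}$, let $f$ and $g$ be the limits of $f_0$ and $g_0/\mu$ at $t_0$. Put $t=t_0+\sqrt\delta\,s$, and normalize $(p_+,\sqrt\delta\,q_+)$ to have sum one at $s=0$.

Every subsequence has a further subsequence converging to a bounded nonnegative solution of $p'=-q/f$, $q'=-gp$ on $[0,\infty)$. Such a solution satisfies $q=\sqrt{fg}\,p$, including when $g=0$. Hence $\sqrt\delta\,q_+(t_0)/p_+(t_0)\to\sqrt{fg}$.

The same argument applies to $(p_-,q_-)$ to the left of $x_0$. The limit there decays exponentially, so $G(a,x_0)/G(x_0,x_0)=q_-(a)/q_-(x_0)\to0$. Since $m$ vanishes on $[0,\delta]$,
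$$G(x_0,x_0)\sim\frac{\sqrt{s_0g_0(x_0)}}{2\mu\sqrt\delta},\qquad G(a,a)=\frac1\mu\int_a^\delta\frac{g_0(t)}t\,dt+\frac{\sqrt{g_0(0)}+o(1)}{\mu\sqrt\delta}.$$
Changing the lower limit to $\delta\wedge n^{-1/2}$ costs $O(|\log\delta|)$. Thus $v(a)\sim v_n$ by (3.4). Finally, $n\mathbb P(T\le a)=O(\delta^{1/4})$, $na\to\infty$ and
$$na\sqrt{v_n}\gtrsim\min\{(n^2\delta^3)^{1/4},\delta^{-1/8}\}\to\infty .$$
Theorem 3.4 applies.

*Proof of (ii). Step 1: uniqueness.* Let $\Phi_1,\Phi_2$ be lifted majorants. On $\{\Phi_1>\Phi_2\}$, (3.6) gives $-\Phi_1''\le-\Phi_2''$. Hence $(\Phi_1-\Phi_2)^+$ is convex. It is at most $\Phi_1-\mathcal Y$, so the growth condition makes it constant. On $[0,\infty)$, that constant is zero. On $\mathbb R$, a positive constant would force $\Phi_1''=0$ and $\Pi=0$, which has probability zero for $\gamma>0$. Uniqueness follows by symmetry.

For $\gamma=0$ on $[0,\infty)$, the least concave majorant of the graph of $W$ and the point $(0,1)$ is a solution. Thus $\mathbb B(0)=\sup_{s>0}\{W(s)-1\}/s$, which exceeds $z>0$ with probability $e^{-2z}$.

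*Step 2: rescaling.* For $t_0\in\{\delta,x_0\}$, put $f=f_0(t_0)$, $h=fn\delta^2\to0$ and $t=t_0+hs$. The range of $s$ is $[0,\infty)$ if $t_0=\delta$, and $\mathbb R$ otherwise. Define
$$\mathcal D_n(s)=\frac{D(t)}\delta,\qquad\phi_n(s)=n\delta\{\hat f(t)-f\},\qquad\mathcal Y_n(s)=\frac1\delta\Big\{\frac{N_0(t)-N_0(t_0)}f-hs\Big\}.$$
Let $\Pi_n$ count the uncensored observations on the $s$-scale, and put $d\omega_n=dN_0/(h\hat f)$. Then (2.2) becomes
$$d\mathcal D_n=\phi_n\,d\omega_n-d\mathcal Y_n,\qquad\mathcal D_n\,(-d\phi_n)=d\Pi_n,\qquad\mathcal D_n\ge0. \tag{C.6}$$

A sample restricted to a set of probability $p$ is within total variation distance $p$ of the Poisson process with the same intensity [10, Section 1.4]. Our compact windows have probability $O(h)$. Hence (2.1) and Donsker's theorem give $(\mathcal Y_n,\Pi_n)\xrightarrow{d}(\mathcal Y,\Pi)$, independently at the two base points, with the values of $\gamma$ in the theorem.

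By Section A.2, $\hat f$ is uniformly consistent. So the distribution function of $\omega_n$ converges locally uniformly to that of Lebesgue measure. Proposition 3.2 reads
$$\mathbb P\big(|\mathcal D_n(s)-1|\ge2y,\ |\phi_n(s)+\gamma s+o(1)|\ge2z\big)\le16e^{-yz}. \tag{C.7}$$
From (C.6) and monotonicity of $\phi_n$,
$$\frac{\mathcal Y_n(r+L)-\mathcal Y_n(r)-\mathcal D_n(r)}{\omega_n(r,r+L]}\le\phi_n(r)\le\frac{\mathcal D_n(r)+\mathcal Y_n(r)-\mathcal Y_n(r-L)}{\omega_n(r-L,r]}, \tag{C.8}$$
where the upper bound is used only for $t_0=x_0$.

Suppose $t_0=x_0$ and $\gamma=0$. By (C.7), $\mathcal D_n(0)$ is bounded in probability on the event $|\phi_n(0)|>\epsilon$. Taking $L$ large in (C.8) shows that $\phi_n(0)=o_p(1)$. We exclude this case from now on.

*Step 3: tightness.* Let $\gamma>0$ and suppose $\mathcal D_n(r)>2M$. By (C.7), we may assume $\phi_n(r)>-\gamma r-\gamma/4$. Apply Lemma B.1 on $[r,r+1]$, with rescaled barriers $M$ for $\mathcal D_n$ and $-\gamma r-\gamma/2$ for $\phi_n$. Its hypotheses hold if
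$$\Pi_n[r,r+1]\le M\gamma/4,\qquad\sup_{0\le s\le1}\{\mathcal Y_n(r+s)-\mathcal Y_n(r)+\gamma rs\}+\gamma/2+o_p(1)\le M.$$
The conclusion is $\mathcal D_n(r+1)\ge M$ and $\phi_n(r+1)+\gamma(r+1)\ge\gamma/2$, which is improbable by (C.7). None of the limiting probability bounds depends on $r$. Therefore
$$\lim_{M\to\infty}\sup_r\limsup_n\mathbb P(\mathcal D_n(r)>2M)=0. \tag{C.9}$$

For $t_0=\delta$ and any $\gamma\ge0$, we have $\mathcal D_n(0)=1$. If $\phi_n(0)>2M$, use the barriers $(1+Ms)/2$ and $M$ on $[0,1]$. The hypotheses of Lemma B.1 hold if $2\Pi_n[0,1]\le M$ and $\mathcal Y_n(s)+o_p(1)\le(1+Ms)/2$ on $[0,1]$. These conditions have limiting probability close to one for large $M$. Then (C.7) at $s=1$ shows that $\phi_n(0)^+=O_p(1)$. By (C.6), $\mathcal D_n(r)=O_p(1)$ for each $r$.

In all remaining cases, (C.8) and monotonicity now show that $\phi_n$ is locally bounded in probability.

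*Step 4: passage to the limit.* The concave functions $\Phi_n(s)=\mathcal D_n(0)+\int_0^s\phi_n$ are tight, and $\mathcal D_n=\Phi_n-\mathcal Y_n+o_p(1)$ locally uniformly. Take a subsequence along which $(\Phi_n,\mathcal D_n,\mathcal Y_n,\Pi_n)$ converges, and use an almost sure representation. Second derivatives of concave functions converge vaguely, so the limit $\Phi$ satisfies $\Phi\ge\mathcal Y$ and (3.6).

For $\gamma>0$, the growth condition follows from (C.9). For $\gamma=0$, we have $(\Phi-W)(r)/r\to\Phi'(\infty)\ge0$. By (C.7),
$$\mathbb P\big((\Phi-W)(r)>1+2\epsilon r,\ \Phi'(r+)>2\epsilon\big)\le16e^{-\epsilon^2r},$$
which forces $\Phi'(\infty)=0$. Thus a lifted majorant exists. By Step 1, it is a function of $(\mathcal Y,\Pi)$. The whole sequence therefore converges, with independent limits at the two base points.

On $\mathbb R$, uniqueness and shift invariance show that the probability of a kink at $r$ does not depend on $r$. There are only countably many kinks, so this probability is zero, and $\phi_n(0)\to\Phi'(0)$. On $[0,\infty)$, some neighbourhood of zero has $\Phi-\mathcal Y>1/2$ and no Poisson point. By (C.6), $\phi_n$ is eventually constant there, so $\phi_n(0)\to\Phi'(0+)$.

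Finally, $n\mathbb P(T\le\delta)$ and $n\delta\{f_0(0)-f_0(\delta)\}$ are both $O(n\delta^2)=o(1)$. We may therefore replace the base point $\delta$ by $0$. Part (ii) follows from
$$\hat S_n(x_0)-s_0=\frac{\{\hat f(x_0)-f_0(x_0)\}-s_0\{\hat f(0)-f_0(0)\}}{\hat f(0)}.$$

*Necessity of $n^{2/3}\delta\to\infty$.* If this fails, some subsequence falls under (i) or (ii). The limit in (i) is bounded and nondegenerate. In (ii), concavity gives $\mathbb B(\gamma)\ge z\{\mathcal Y(1/z)-1\}$, so $\mathbb P(\mathbb B(\gamma)>z)\ge e^{-3z}$ for large $z$. By independence, the limit has a left tail heavier than that of any normal law. Convergence of types excludes a normal limit in both cases. □
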